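# Optimal Output Estimation With Quantized Innovations: Riccati Bounds Up to the Shannon Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a detectable, stabilizable linear Gaussian system with $d$ states whose scalar output is read by memoryless sensors. Each sensor compares one measurement with thresholds supplied by a fusion center and returns one of $M$ symbols. Sukhavasi and Hassibi asked for a bound on the error of the optimal filter and suggested the modified Riccati equation, whose coefficient is $2/\pi$ for one bit. For systems with no eigenvalue outside the unit circle, we show that the asymptotic mean squared error of the optimal output predictor is at most $\exp(O(\log^2 2d))$ times the Riccati value. This holds for every fixed coefficient below $0.731$ under the sign of innovations, and below $1-M^{-2}$ under equiprobable cells. No code of the same rate allows a coefficient above $1-M^{-2}$. On these systems, equiprobable cells come within a factor $\exp(O(d^{2/3}\log 2d))$ of the best code with unlimited memory and delay. On a long chain of $d$ integrators, the sign of innovations beats the $2/\pi$ prediction by a factor of at least $1.68^d$. For the time average of a small moment of the error, the Riccati bound holds with a dimension-free constant. That version includes unstable systems whenever the Riccati equation is solvable.

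## I. Introduction

In a sensor network, successive measurements are often made by different devices, each of which can transmit only a few bits. No device sees the measurement history, so none can run a Kalman filter or a block code. The fusion center can, however, tell each sensor where to place its thresholds. We ask how much accuracy is lost by working in this way.

The standard scheme quantizes the prediction error. Ribeiro, Giannakis and Roumeliotis [2] and You et al. [3] analyzed it by treating the conditional state density as Gaussian. This leads to the modified Riccati equation of [4], with coefficient $\lambda=2/\pi$ for one bit. Sukhavasi and Hassibi [1] identified the true conditional density and gave a particle filter for its mean. In one of their simulations the optimal error lay below the Riccati value. They asked whether the Riccati value is an upper bound, and stressed the need for any meaningful bound on the optimal error.

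Related work does not settle the accuracy of this filter at low rates. The analysis in [5] is for high rates. The data rate theorems [6]–[8] determine when an encoder with memory can keep the error finite. In [9], log-concavity of the conditional density is used to design quantizers for fully observed scalar systems. Predictive coding reaches the rate-distortion function with a Gaussian test channel, but the scalar quantizers analyzed in [10], [11] pay a constant excess rate. One-bit feedback quantizers are known to be exponentially accurate for bandlimited and sparse signals [12], [13], though those results do not reach the entropy exponent.

A constant excess rate can cost a factor exponential in the state dimension (Section VIII). We show that this cost is avoidable for systems with no eigenvalue outside the unit circle. If every symbol has conditional entropy at least $r$, the optimal output error obeys the Riccati bound for any coefficient below $1-e^{-2r}$, up to a factor quasi-polynomial in $d$. The factor does not depend on the noise levels or on the location of the eigenvalues. With equiprobable cells, $1-e^{-2r}$ is the limit imposed by information theory.

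The proof has two parts. We first show that unpredictable symbols locate all but a few of the measurements. This uses intrinsic volumes at many scales, an idea from contextual search [14], [15], adapted to a set that expands at nearly the rate at which it is cut. We then show that the few remaining measurements cannot do much harm. This uses a device from Turán-type inequalities [16], namely deleting terms of a sparse polynomial by differentiation.

Our bounds concern the measured output, and not the full error covariance matrix. The constants are not optimized, and we make no claim about the cost of computing the filter.

### A. Notation

1. $u_{i:j}$ denotes $(u_i,\dots,u_j)$ and $|\cdot|$ is the Euclidean norm. Logarithms are natural, and $\langle f\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}f(\omega)\,d\omega$.
2. $C$ and $c$ are positive constants that depend only on the number of cells $M$ and the entropy bound $r$. They may change from line to line.
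3. A *monic transfer function* is a real power series $A(z)=\sum_{k\ge0}a_kz^k$ with $a_0=1$ and $\|A\|=\sup_{|z|<1}|A(z)|<\infty$. We write $(Ay)_n=\sum_{k=0}^na_ky_{n-k}$. The lower triangular Toeplitz matrices of $A$ have norm at most $\|A\|$.
4. The system is
$$x_{n+1}=Fx_n+w_n,\qquad y_n=Hx_n+v_n, \tag{1}$$
with $x_n\in\mathbb R^d$ and $y_n\in\mathbb R$. The variables $x_0,w_n,v_n$ are independent zero mean Gaussians with covariances $P_0$, $W$ and $R>0$. We assume throughout that $(F,H)$ is detectable and $(F,W^{1/2})$ is stabilizable.
5. The eigenvalues of $F$ are $f_1,\dots,f_d$, and $h_F=\sum_i\log^+|f_i|$. Thus $h_F=0$ for stable systems and also for oscillators and chains of integrators.

## II. Problem Statement and Background

**Definition 1 (Threshold policy).** At time $n$, a threshold policy divides the line into $M$ intervals whose endpoints are functions of $q_{0:n-1}$. The symbol $q_n$ is the index of the interval containing $y_n$. The policy has *entropy at least* $r>0$ if, for every $n$ and every record $q_{0:n-1}$ of positive probability, the conditional law of $q_n$ has entropy at least $r$.

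We study
$$\sigma_n^2=\operatorname{Var}(y_n\mid q_{0:n-1}).$$
If $P_n$ is the error covariance of the optimal state predictor, then $\mathbb E\sigma_n^2=HP_nH^T+R$.

Given $q_{0:n-1}$, the vector $y_{0:n}$ is a Gaussian restricted to a box, so $y_n$ has a log-concave density. Such a density is at most $1/\sigma_n$ and puts mass at least $1/e$ on each side of its mean [17]. Two policies are of particular interest.

- The *sign of innovations* uses one threshold at $\mathbb E[y_n\mid q_{0:n-1}]$. Its entropy is at least $r_*=0.6578\ldots$, the binary entropy of $1/e$.
- The *equiprobable policy* uses the conditional quantiles of $y_n$ and has entropy $\log M$. For $M=2$ it is a median rule, as in Horstein's feedback scheme [18].

The modified Riccati equation is
$$P=FPF^T+W-\lambda\,\frac{FPH^THPF^T}{HPH^T+R},\qquad \lambda=1-e^{-2r}. \tag{2}$$
We recall its relation to the Kalman filter; see [19] for the standard facts used here. For $\eta>0$, let $P(\eta)$ and $K_\eta$ be the steady state Kalman covariance and predictor gain when the measurement variance is $R+\eta$. Then $F-K_\eta H$ is stable. Put
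$$A_\eta(z)=\frac{\det(I-zF)}{\det(I-z(F-K_\eta H))},\qquad S(\omega)=R+\big|H(e^{i\omega}I-F)^{-1}W^{1/2}\big|^2 .$$
The spectral factorization identity is
$$|A_\eta(e^{i\omega})|^2\,(S(\omega)+\eta)=HP(\eta)H^T+R+\eta. \tag{3}$$

A matrix $P\succeq0$ solves (2) exactly when $P=P(\eta)$ for an $\eta$ with $HPH^T+R+\eta=e^{2r}\eta$. By (3) and Jensen's formula, this condition reads
$$r=h_F+\tfrac12\langle\log(1+S/\eta)\rangle. \tag{4}$$
The right side decreases continuously from $\infty$ to $h_F$. So (2) has a unique solution $P\succeq0$ for each $r>h_F$, and none otherwise. We write
$$\Sigma(r)=HPH^T+R=(e^{2r}-1)\eta \tag{5}$$
for the output error that it predicts. This is nonincreasing in $r$.

The sequence $A_\eta y$ is the residual of the observer with gain $K_\eta$ started at zero. The actual measurement variance is only $R$, so the limiting error covariance of this observer is at most $P(\eta)$. Together with (3), this gives
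$$\|A_\eta\|\le e^r,\qquad \limsup_n\mathbb E(A_\eta y)_n^2\le\Sigma(r). \tag{6}$$

## III. Riccati Bounds for the Optimal Filter

From now on, $0<\epsilon\le\min(1,r/2)$.

**Theorem III.1 (Mean squared error).** *Suppose $h_F=0$, and let $\ell=\log(2d/\epsilon)$. Every threshold policy with entropy at least $r$ satisfies*
$$\limsup_{n\to\infty}\mathbb E\sigma_n^2\le\exp\!\Big(\frac{C\ell^2}{\epsilon}+\frac{C\ell}{\epsilon^2}\Big)\,\Sigma(r-\epsilon).$$

The proof occupies Sections IV–VI. The theorem allows every coefficient below $1-e^{-2r_*}\approx0.7317$ for the sign of innovations, and every coefficient below $1-M^{-2}$ for the equiprobable policy.

For a smaller moment, both the dimension and the restriction $h_F=0$ can be removed.

**Theorem III.2 (A dimension-free bound).** *Let $y$ be the output of (1), with $h_F<r-\epsilon$. For $p=c\epsilon$, every threshold policy with entropy at least $r$ satisfies*
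$$\limsup_{N\to\infty}\frac1N\sum_{n<N}\mathbb E\sigma_n^p\le C\epsilon^{-2}\,\Sigma(r-\epsilon)^{p/2}.$$
*The same holds for every zero mean stationary Gaussian process with a nonzero spectral density $S$, with $\Sigma$ defined by (4) and (5) for $h_F=0$.*

This is proved in Section VII.

To compare with unrestricted coding, define
$$D_M=\liminf_{N\to\infty}\ \inf\ \frac1N\sum_{n<N}\mathbb E(y_n-\check y_n)^2 .$$
The infimum is over all functions $\check y_{0:N-1}$ of $y_{0:N-1}$ that take at most $M^N$ values. The following converse is the usual entropy argument.

**Theorem III.3 (Converse).** *If $h_F<\log M+\epsilon$, then*
$$D_M\ge M^{-2}(1-e^{-2\epsilon})\,\Sigma(\log M+\epsilon).$$

*Proof.* Let $\eta$ and $\Sigma$ correspond to the rate $\log M+\epsilon$. Let $\bar y$ be $y$ plus independent white Gaussian noise of variance $\eta$. The Kalman recursion converges, so $\bar y_{0:N-1}$ has differential entropy $\frac N2\log(2\pi e(\Sigma+\eta))+o(N)$.

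Given a reconstruction of average distortion $D$, its conditional entropy is at most $\frac N2\log(2\pi e(D+\eta))$. The difference of the two entropies is at most $N\log M$. Hence
$$D_M+\eta\ge(\Sigma+\eta)/M^2=e^{2\epsilon}\eta .$$
Finally, $\eta\ge e^{-2\epsilon}M^{-2}\Sigma$ by (5). ∎

**Corollary III.4.** *If $h_F=0$, the equiprobable policy satisfies*
$$D_M\le\limsup_{n\to\infty}\mathbb E\sigma_n^2\le\exp\!\big(Cd^{2/3}\log 2d\big)\,D_M .$$

*Proof.* See the Appendix. ∎

## IV. A Geometric Characterization of the Uncertainty

Put $a=e^{r-\epsilon}$, $b=e^{r-3\epsilon/4}$ and $\kappa=\sqrt{2/\epsilon}$, so that $1<a<b\le M$. We first choose coordinates in which uncertainty grows only in the direction being measured. This is a form of the bounded real lemma.

**Lemma IV.1.** *Let $A$ be monic with $\|A\|\le a$, and write $\xi=Ay$. There are vectors $U_n$, linear in $y_{0:n-1}$, with $U_0=0$, such that $X_n=(U_n,\kappa\xi_n)$ satisfies*
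$$y_n=h_n^TX_n,\qquad U_{n+1}=\Theta_n(X_n,y_n)$$
*for every sequence $y$. Here $h_n$ is a fixed vector with $1+|h_n|^2\le b^2$, and $\Theta_n$ is a fixed linear contraction. If $A$ is a polynomial of degree at most $L$, then $U_n$ has dimension at most $L$.*

*Proof.* The quadratic form $Q_n=\sum_{j<n}(y_j^2-a^{-2}\xi_j^2)$ is nonnegative, and $Q_{n+1}\le Q_n+y_n^2$.

The quantity $g_n=y_n-\xi_n$ depends only on $y_{0:n-1}$. Minimizing $Q_{n+1}=Q_n+y_n^2-a^{-2}(y_n-g_n)^2$ over $y_n$ gives $Q_n-g_n^2/(a^2-1)$. Hence $g_n^2\le(a^2-1)Q_n$.

If $A$ has degree at most $L$, replace $Q_n$ by its minimum over $y_{0:n-L-1}$. Both inequalities survive, because $g_n$ does not involve these variables.

Now write $Q_n=|U_n|^2$. The bound on $g_n$ gives $y_n=h_n^TX_n$ with $1+|h_n|^2\le a^2+\kappa^{-2}\le b^2$. The inequality $|U_{n+1}|^2\le|X_n|^2+y_n^2$ gives $\Theta_n$. ∎

We measure a compact convex set $K\subset\mathbb R^m$ by its Wills functional [20],
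$$\mathcal W(K)=\int_{\mathbb R^m}e^{-\pi\operatorname{dist}(x,K)^2}dx=\sum_{j=0}^{\dim K}V_j(K),\qquad \mathcal W(\emptyset)=0 .$$
The intrinsic volume $V_j$ is nonnegative and homogeneous of degree $j$, and $V_0=1$. The functional is monotone, invariant under isometries and independent of the ambient space. For an interval $I$ we have $\mathcal W(K\times I)=(1+|I|)\mathcal W(K)$. When $K\cup K'$ is convex, we have the additivity property
$$\mathcal W(K)+\mathcal W(K')=\mathcal W(K\cup K')+\mathcal W(K\cap K').$$
See [21] for these facts.

**Lemma IV.2.**

*(i) If a linear map $\Theta$ has singular values $s_i$, then $\mathcal W(\Theta K)\le\mathcal W(K)\prod_i\max(1,s_i)$.*

*(ii) If $K\subset\mathbb R^m$ has width $w>0$ in some direction, every section $K'$ orthogonal to that direction satisfies $\mathcal W(K')\le(m/w)\mathcal W(K)$.*

*Proof.* See the Appendix. ∎

Fix an integer $L\ge1$ and define
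$$\Gamma=\frac{4M^2(L+1)}{\epsilon},\qquad p=\frac{\epsilon}{16(\log M\log\Gamma+2)},\qquad \theta=\frac{\epsilon}{8M},\qquad \gamma=\frac{\theta\epsilon}{4}. \tag{7}$$
Note that $p\le1/2$ and $\Gamma^p\le2$. For nonempty $K$, our potential is
$$\Psi(K)=\int_0^1\log\mathcal W(K/s)\,ps^{p-1}ds\ \ge0 .$$
We set $\Psi(\emptyset)=-\infty$. We will also use
$$\int_0^\infty\log(1+x/s)\,ps^{p-1}ds=\frac{\pi x^p}{\sin\pi p}\le\frac{2x^p}{p},\qquad 0<p\le\tfrac12 . \tag{8}$$

**Lemma IV.3 (One measurement).** *Let $K$ be a nonempty compact convex set in dimension at most $L+1$. Let $1+|h|^2\le b^2$, and suppose the interval $h^TK$ has length $\Delta>0$. Cut $K$ by $M-1$ thresholds on $h^Tx$ into closed, possibly empty, slabs $K_i$. Put $K_i^+=\{(x,h^Tx):x\in K_i\}$. Then every probability vector $(\pi_i)$ with entropy at least $r$ satisfies*
$$\sum_i\pi_ie^{\theta\Psi(K_i^+)}\le e^{\theta\Psi(K)-\gamma\mu},\qquad \mu=\min(1,\Delta/\Gamma)^p .$$

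*Proof.* Let $\phi_i(s)=\mathcal W(K_i^+/s)/\mathcal W(K/s)$. By Lemma IV.2(i), $\mathcal W(K_i^+/s)\le b\,\mathcal W(K_i/s)$. Also $K_i^+\subset K\times h^TK$. Therefore
$$\phi_i(s)\le\min(M,\,1+\Delta/s). \tag{9}$$

By additivity, $\sum_i\mathcal W(K_i/s)$ equals $\mathcal W(K/s)$ plus the values of $\mathcal W$ on $M-1$ sections. The width of $K/s$ in the direction of $h$ is at least $\Delta/(Ms)$. Put $s_0=\min(1,\Delta/\Gamma)$. Lemma IV.2(ii) gives
$$\sum_i\phi_i(s)\le b\Big(1+\frac{M^2(L+1)s}{\Delta}\Big)\le e^{r-\epsilon/2}\qquad\text{for } s\le s_0 . \tag{10}$$

The weight $ps^{p-1}ds$ gives mass $\mu$ to $(0,s_0]$. Let $\bar\phi_i$ be the weighted average of $\phi_i$ on this interval. If $s_0<1$, then $\Delta^p\le2\mu$. Splitting the integral at $\Delta$ gives
$$\int_{s_0}^\infty\min(\log M,\Delta/s)\,ps^{p-1}ds\le p\Delta^p(\log M\log\Gamma+2)\le\epsilon\mu/8 .$$
So, whether or not $s_0<1$, (9) and Jensen's inequality give
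$$\Psi(K_i^+)-\Psi(K)\le\mu\log\bar\phi_i+\epsilon\mu/8. \tag{11}$$

Put $t=\theta\mu$ and $\beta=t/(1-t)\le\epsilon/(4M)$. We have $e^{-x}\le1-x+x^2/2$ for $x\ge0$, and $\sum_i\pi_i\log^2\pi_i\le M$. Hence
$$\sum_i\pi_i^{1+\beta}\le1-\beta r+\beta^2M/2\le e^{-\beta(r-\epsilon/8)} .$$
By Hölder's inequality and (10),
$$\sum_i\pi_i\bar\phi_i^{\,t}\le\Big(\sum_i\pi_i^{1+\beta}\Big)^{1-t}\Big(\sum_i\bar\phi_i\Big)^t\le e^{-3\epsilon t/8}.$$
Combining this with (11) leaves the factor $e^{-\epsilon t/4}=e^{-\gamma\mu}$. ∎

Now let $A$ be a monic polynomial of degree at most $L$ with $\|A\|\le a$. Let $\delta_0,\dots,\delta_{n-1}>0$ satisfy
$$\sum_{j<n}\iota_j\le1,\qquad\text{where } \iota_j=\tfrac2p(2\kappa\delta_j)^p. \tag{12}$$
Given a record $q_{0:n-1}$, call a sequence $u_{0:n-1}$ *admissible* if it produces this record and $|(Au)_j|\le\delta_j$ for all $j<n$. Call a time $j<n$ *unresolved* if two admissible sequences differ by more than $\Gamma$ at time $j$.

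**Theorem IV.4 (Few times are unresolved).** *In this setting, suppose the policy has entropy at least $r$. For $t\ge1$, the probability that at least $t$ times are unresolved is at most $2e^{-\gamma t}$.*

*Proof.* Starting from $\mathcal U_0=\{0\}$, define
$$K^{(j)}=\mathcal U_j\times[-\kappa\delta_j,\kappa\delta_j],\qquad \mathcal U_{j+1}=\Theta_j\big((K^{(j)}_{q_j})^+\big).$$
The slabs are cut along $h_j$ by the thresholds used at time $j$. By Lemma IV.1, every admissible sequence has $U_j\in\mathcal U_j$ and $X_j\in K^{(j)}$.

Let $N_j$ count the times $i<j$ at which $h_i^TK^{(i)}$ has length at least $\Gamma$. Every unresolved time is counted in $N_n$. If there is an unresolved time, then $\mathcal U_n\ne\emptyset$.

The product formula and (8) give $\Psi(K^{(j)})\le\Psi(\mathcal U_j)+\iota_j$. Contractions do not increase $\Psi$. When $K^{(j)}$ is nonempty, $h_j^TK^{(j)}$ has length at least $2\delta_j>0$, so Lemma IV.3 applies. It shows that
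$$\exp\Big(\theta\Psi(\mathcal U_j)+\gamma N_j-\theta\sum_{i<j}\iota_i\Big)$$
is a supermartingale with initial value $1$. On the event in question, its final value is at least $e^{\gamma t-\theta}$. Markov's inequality completes the proof. ∎

## V. Prediction With Missing Measurements

In an unstable system, $N$ unresolved measurements can enlarge the error by a factor exponential in $N$. When $h_F=0$, the function $A_\eta$ has no zeros in the open unit disc. The next lemma shows that the exponential rate can then be made arbitrarily small, at a polynomial cost in the window length.

**Lemma V.1.** *Let $A$ be monic, with $\|A\|\le M$ and no zeros in the open unit disc. Let $\mathbf A$ be its $T\times T$ Toeplitz matrix. If $u\in\mathbb R^T$ has at most $N$ nonzero entries, then for every integer $k\ge1$,*
$$\max_j|u_j|\le2\,(MT)^{2k}\,M^{N/k}\,|\mathbf Au| .$$

*Proof.* Any $m$ columns of $\mathbf A$ contain a triangular $m\times m$ submatrix with unit diagonal. By the Cauchy–Binet formula, their singular values $s_1\le\dots\le s_m\le M$ have product at least $1$. Hence
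$$s_j\ge M^{-m/j},\qquad 1\le j\le m. \tag{13}$$
Taking $j=1$ proves the lemma when $u$ has at most $k$ nonzero entries. So assume that $u$ has exactly $N>k$ nonzero entries and that $|\mathbf Au|=1$.

Let $\mathbf J=\operatorname{diag}(0,\dots,T-1)$, and let $\mathbf B$ be the Toeplitz matrix of the power series $zA'(z)/A(z)$. The product rule gives $\mathbf{JA}-\mathbf{AJ}=\mathbf{BA}$.

The function $\log(M/A)$ is analytic in the disc, has nonnegative real part and equals $\log M$ at $0$. By Carathéodory's inequality, its other Taylor coefficients have modulus at most $2\log M$. Thus $\|\mathbf B\|\le\sum_{j<T}2j\log M\le T^2\log M$. For $0\le m<T$ and every vector $v$, it follows that
$$|\mathbf A(\mathbf J-mI)v|=|(\mathbf J-mI-\mathbf B)\mathbf Av|\le MT^2|\mathbf Av|. \tag{14}$$

Let $m_1,\dots,m_k$ be the positions of the $k$ largest entries of $u$ in modulus, and let $\nu$ be the smallest of these $k$ moduli. Define
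$$u^{(i)}=\prod_{l\ne i}(\mathbf J-m_lI)\,u,\qquad i=1,\dots,k .$$
Each $u^{(i)}$ vanishes outside the support of $u$. It also vanishes at $m_l$ for $l\ne i$, and it has modulus at least $\nu$ at $m_i$. For $v=\sum_i\alpha_iu^{(i)}$, we therefore have $|v|\ge\nu|\alpha|$, while (14) gives
$$|\mathbf Av|\le\sqrt k\,(MT^2)^{k-1}|\alpha| .$$

These vectors form a $k$-dimensional space. Apply the Courant–Fischer theorem and (13), with $j=k$, to the $N$ columns in the support of $u$. This yields
$$\nu\le\sqrt k\,(MT^2)^{k-1}M^{N/k}.$$

Let $u^*$ retain only the $k$ largest entries of $u$. Then
$$|\mathbf Au^*|\le1+M\sqrt N\,\nu\le2MT(MT^2)^{k-1}M^{N/k}.$$
Finally, (13) with $m=k$ and $j=1$ gives $|u^*|\le M^k|\mathbf Au^*|$. ∎

## VI. The Mean Squared Error

Theorem IV.4 requires a polynomial. One can be found whose degree does not depend on how slowly the Kalman filter converges.

**Lemma VI.1.** *Suppose $h_F=0$ and $2\epsilon<r$. There is a monic polynomial $A$ of degree at most $L=\lceil C(d/\epsilon)^3\rceil$, with no zeros in the open unit disc, such that*
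$$\|A\|\le e^{r-3\epsilon/2},\qquad \limsup_n\mathbb E(Ay)_n^2<\delta^2,\quad\text{where } \delta^2=3(L+1)\,\Sigma(r-2\epsilon).$$

*Proof.* See the Appendix. ∎

*Proof of Theorem III.1.* After halving $\epsilon$, it suffices to prove the bound with $\Sigma(r-2\epsilon)$ in place of $\Sigma(r-\epsilon)$. Take $A$, $L$ and $\delta$ from Lemma VI.1, and take the parameters (7). Put $\xi=Ay$ and $\rho=e^{-\gamma/(8L)}$. For all large $n$,
$$\mathbb E\xi_j^2\le\delta^2\rho^{-(n-j)/2}\qquad\text{for all } j\le n .$$
Fix such an $n$.

Let $y'_{0:n}$ be a conditionally independent copy of $y_{0:n}$ given $q_{0:n-1}$. It has the same law as $y_{0:n}$ and produces the same record $q_{0:n-1}$. The difference $\tilde y=y-y'$ satisfies $\mathbb E\tilde y_n^2=2\,\mathbb E\sigma_n^2$. We bound the tail of $\tilde y_n$. Fix an integer $t\ge1$.

*Step 1: the residuals.* Let $\mathcal G$ be the event that
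$$\max\big(|(Ay)_j|,\,|(Ay')_j|\big)\le t\delta\rho^{-(n-j)/2}\qquad\text{for all } j\le n .$$
Gaussian tail bounds and the inequality $\rho^{-i/2}\ge1+i\gamma/(16L)$ give
$$\Pr(\mathcal G^c)\le4\sum_{i\ge0}\exp\big(-t^2\rho^{-i/2}/2\big)\le C(L/\gamma)e^{-\gamma t}. \tag{15}$$

*Step 2: the unresolved times.* Put
$$G=2\kappa\Big(\frac{2}{p(1-\rho^{p/2})}\Big)^{1/p}.$$
Since $1/p\le C\ell/\epsilon$, we have $\log G\le C\ell^2/\epsilon$.

Consider the rescaled sequence $\rho^{n-j}y_j/(t\delta G)$. Our policy is also a threshold policy for this sequence, with the same symbols. The polynomial $A(z/\rho)$ maps it to $\rho^{n-j}\xi_j/(t\delta G)$. The maximum principle, applied to $z^LA(1/z)$, shows that $A(z/\rho)$ has norm at most $\rho^{-L}\|A\|\le e^{r-\epsilon}$.

The bounds $\delta_j=\rho^{(n-j)/2}/G$ satisfy (12). On $\mathcal G$, the rescaled versions of $y$ and $y'$ are both admissible. By Theorem IV.4 and (15), the following holds outside an event of probability $C(L/\gamma)e^{-\gamma t}$. The event $\mathcal G$ occurs, and there is a set $\mathcal E$ of at most $t$ times, containing $n$, such that
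$$|\tilde y_j|\le\Gamma t\delta G\,\rho^{-(n-j)}\qquad\text{for all } j\le n,\ j\notin\mathcal E. \tag{16}$$

*Step 3: the missing measurements.* Let $m$ be the largest element of $\mathcal E$ for which $[m-L,m-1]$ contains no element of $\mathcal E$. Then $n-m\le(t-1)L$, so the window $[m,n]$ has length $T\le tL$. Let $u\in\mathbb R^T$ equal $\tilde y$ on $\mathcal E\cap[m,n]$ and zero on the rest of the window.

For $j$ in the window, $(A\tilde y)_j-(\mathbf Au)_j$ involves only times outside $\mathcal E$ that are at least $n-tL$. The absolute values of the coefficients of $A$ sum to at most $M\sqrt{L+1}$, and $\rho^{-tL}=e^{\gamma t/8}$. Hence $\mathcal G$ and (16) imply
$$|\mathbf Au|\le\sqrt{tL}\,\big(2+M\sqrt{L+1}\,\Gamma G\big)\,t\delta\,e^{\gamma t/8}.$$

Apply Lemma V.1 with $N=t$ and $k=\lceil8\log M/\gamma\rceil\le C\epsilon^{-2}$. Since $M^{t/k}\le e^{\gamma t/8}$, we obtain $|\tilde y_n|\le B_t$, where
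$$B_t=\delta G_1\,t^{2k+2}e^{\gamma t/4},\qquad G_1=CL\Gamma G(ML)^{2k}.$$

*Step 4: summation.* We have shown that $\Pr(|\tilde y_n|>B_t)\le C(L/\gamma)e^{-\gamma t}$ for every integer $t\ge1$. Therefore
$$\mathbb E\tilde y_n^2\le B_1^2+\sum_{t\ge1}B_{t+1}^2\Pr(|\tilde y_n|>B_t)\le\frac{CL}{\gamma}\,\delta^2G_1^2\sum_{t\ge1}t^{4k+4}e^{-\gamma t/2}.$$
The last sum is at most $(Ck/\gamma)^{4k+5}\le\exp(C\ell/\epsilon^2)$. Also $\log G_1\le C\ell^2/\epsilon+C\ell/\epsilon^2$. Substituting the value of $\delta^2$ completes the proof. ∎

## VII. Removing the Dimension

For Theorem III.2 we replace the Wills functional by mutual information. For a random vector $X$ of finite variance, put $\mathcal I(X)=I(X;X+Z)$, where $Z$ is an independent standard Gaussian vector. Conditional versions are averaged over the condition. We use three facts.

1. A linear contraction $\Theta$ does not increase $\mathcal I$. Indeed, $\Theta X$ plus standard noise can be obtained from $\Theta(X+Z)$ by adding independent Gaussian noise.
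2. For scalar $Y$, the chain rule and the Gaussian entropy bound give
$$\mathcal I((X,Y))\le\mathcal I(X)+\tfrac12\log\big(1+\mathbb E\operatorname{Var}(Y\mid X+Z)\big).$$
By concavity of the logarithm, the conditional version also holds.
3. If $q$ is a function of $X$, then $\mathcal I(X\mid q)=\mathcal I(X)-I(q;X+Z)$.

*Proof of Theorem III.2.* We need a monic $A$ with $\|A\|\le e^{r-\epsilon}$ and $\limsup_n\mathbb E(Ay)_n^2\le2\Sigma(r-\epsilon)$. For the system (1), this is (6).

For a stationary process, let $\eta$ correspond to the rate $r-\epsilon$. Take the outer function $A_0$ with $|A_0|^2=e^{2(r-\epsilon)}\eta/(S+\eta)$ and $A_0(0)>0$. It is monic by (4), and
$$\langle|A_0|^2S\rangle=e^{2(r-\epsilon)}\eta-\eta\langle|A_0|^2\rangle\le\Sigma(r-\epsilon).$$
Its Fejér means are monic polynomials of no larger norm, and they converge to it almost everywhere. By dominated convergence, one of them serves as $A$.

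Apply Lemma IV.1 and condition on a record $q_{0:n-1}$. Write $X,q,h,\sigma$ for $X_n,q_n,h_n,\sigma_n$. Since $y_n=h^TX$, the three facts give, for every $s>0$,
$$\mathcal I(U_{n+1}/s\mid q)-\mathcal I(X/s)\le\tfrac12\log\big(1+\min(|h|^2,\sigma^2/s^2)\big)-I(q;X/s+Z). \tag{17}$$

From $X/s+Z$ we can form $y_n+s\,h^TZ$ and use it to guess $q$. An error requires $y_n$ to lie within $s|h^TZ|$ of a threshold. The density of $y_n$ is at most $1/\sigma$, so the error probability is at most $2M^2s/\sigma$. Fano's inequality gives
$$I(q;X/s+Z)\ge r-C\sqrt{s/\sigma}.$$

The right side of (17) is thus at most $-3\epsilon/4+C\sqrt{s/\sigma}$. It is also at most $\sigma^2/(2s^2)$. Integrate against $ps^{p-1}ds$ with $p\le1/2$, using the first bound for $s\le\sigma$ and the second for $s>\sigma$. The result is at most $(-3\epsilon/4+Cp)\sigma^p$. For $p=c\epsilon$ with $c$ small, this is at most $-\epsilon\sigma^p/2$.

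Define
$$\Phi_n=\int_0^\infty\mathcal I(U_n/s\mid q_{0:n-1})\,ps^{p-1}ds .$$
This is nonnegative, it is finite by the Gaussian entropy bound, and $\Phi_0=0$. By fact 2 and (8), replacing $U_n$ by $X_n$ increases it by at most $\frac2p\kappa^p(\mathbb E\xi_n^2)^{p/2}$. Averaging over records, we get
$$\Phi_{n+1}\le\Phi_n-\tfrac\epsilon2\,\mathbb E\sigma_n^p+\tfrac2p\kappa^p(\mathbb E\xi_n^2)^{p/2}.$$
Sum over $n<N$, divide by $N$ and use $\kappa^p\le C$. ∎

## VIII. Examples

*Example 1 (A chain of integrators).* Let $F$ be the $d\times d$ Jordan block with eigenvalue $1$. Let $H$ read the first coordinate, let unit variance noise drive the last, and let $R=1$. Then
$$S(\omega)=1+|2\sin(\omega/2)|^{-2d}.$$

Fix $\alpha>0$, take $\eta=(d/\alpha)^{2d}$ and substitute $\omega=x/d$ in (4). For $\pi\alpha<x\le\pi d$ we have $S/\eta\le1/\eta+4^{-d}$, so this range contributes $o(1)$. On the remaining range, dominated convergence gives
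$$\tfrac12\langle\log(1+S/\eta)\rangle\longrightarrow\frac1\pi\int_0^\alpha\log\frac\alpha x\,dx=\frac\alpha\pi .$$
Hence, for every fixed $r>0$,
$$\Sigma(r)=\Big(\frac{d}{\pi r}\Big)^{2d}e^{o(d)}. \tag{18}$$

Any fixed change in the coefficient therefore changes $\Sigma$ by a factor exponential in $d$, which dominates the factor in Theorem III.1. Apply Theorems III.1 and III.3, let $d\to\infty$, and then let $\epsilon\to0$. For one bit, the asymptotic mean squared errors are as follows.

| One bit per measurement | Coefficient $\lambda$ | $(\text{error})^{1/(2d)}/d$ as $d\to\infty$ |
|---|---|---|
| Prediction of the Gaussian approximation | $2/\pi$ | $0.629$ |
| Optimal filter, sign of innovations | $0.7317$ | at most $0.484$ |
| Optimal filter, median rule | $3/4$ | $1/(\pi\log2)\approx0.459$ |
| Best code with memory and delay | $3/4$ | $1/(\pi\log2)\approx0.459$ |

For large $d$, the $2/\pi$ equation overestimates the optimal error under the sign of innovations by a factor of at least $1.68^d$. A gap in this direction was seen numerically in [1]. Theorem III.3 and (18) also show that no code with $M$ symbols per measurement satisfies a Riccati bound with a fixed coefficient above $1-M^{-2}$ and a factor $e^{o(d)}$.

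*Example 2 (Theorem III.1 needs $h_F=0$).* Take $d=1$, $F=f\in(\sqrt2,2)$ and $H=W=R=P_0=1$, with the median rule. Then $\Sigma(\log2-\epsilon)$ is finite for small $\epsilon$.

Let $\mathcal A_n$ be the event that the first $n$ measurements all exceed their thresholds. It has probability $2^{-n}$, so $\mathbb E[x_0^2\mid\mathcal A_n]\le Cn$.

Given $\mathcal A_n$ and all the noises $w_j,v_j$, the variable $x_0$ is a standard Gaussian restricted to a half-line $(\tau,\infty)$. Its variance is at least $c/(1+\tau_+^2)$, where $\tau_+=\max(\tau,0)$, and $\tau_+^2\le x_0^2$. Jensen's inequality gives $\operatorname{Var}(y_n\mid\mathcal A_n)\ge cf^{2n}/n$. Hence
$$\mathbb E\sigma_n^2\ge c\,(f^2/2)^n/n\longrightarrow\infty .$$
In particular, the small moment in Theorem III.2 cannot be replaced by the second moment for all unstable systems.

## IX. Conclusions

For systems with no eigenvalue outside the unit circle, the output error of the optimal filter is controlled by the entropy of the symbols. Up to a quasi-polynomial factor, the modified Riccati equation bounds it for every fixed coefficient below $1-e^{-2r}$. With equiprobable cells, memoryless sensors lose only $O(d^{2/3}\log 2d)$ decibels against unrestricted coding.

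We do not know whether the factor in Theorem III.1 can be made independent of $d$, as it is in Theorem III.2. We also do not know whether a bound with the same coefficient holds for the full covariance matrix.

## Appendix

*Proof of Lemma IV.2.* (i) This is a known property, proved here by the usual shadow system argument [21]. By the singular value decomposition, it suffices to treat the map $D_\alpha$ that multiplies the first coordinate by $\alpha\ge0$. With $B$ the unit ball,
$$\mathcal W(K)=\int_0^\infty\operatorname{vol}(K+tB)\,2\pi te^{-\pi t^2}dt .$$
For $\alpha\ge1$ we have $D_\alpha K+tB\subset D_\alpha(K+tB)$, which gives the factor $\alpha$.

For $\alpha\le1$, consider the chord of $D_\alpha K+tB$ on a fixed line parallel to the first axis. Its length is
$$\max(\alpha x_1+v_1)-\min(\alpha x_1+v_1),$$
taken over pairs $(x,v)\in K\times tB$ for which the other coordinates of $x+v$ are prescribed. This is a convex function of $\alpha\in\mathbb R$. It is even, by the symmetry $v_1\mapsto-v_1$. So it is nondecreasing for $\alpha\ge0$, and $\mathcal W(D_\alpha K)\le\mathcal W(K)$.

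(ii) We use the cone comparison that appears for volumes in [15, Lemma 2.1]. Let $K_\tau$ be the section at height $\tau$, and let $K'=K_{\tau_0}$ be nonempty. Fubini's theorem and the inequality $\operatorname{dist}(x,K)\le\operatorname{dist}(x,K_\tau)$ give $\mathcal W(K)\ge\int\mathcal W(K_\tau)\,d\tau$.

Let $\tau_1$ be either extreme height of $K$, and let $0\le\alpha\le1$. The section at height $\alpha\tau_0+(1-\alpha)\tau_1$ contains a translate of $\alpha K'$. Its Wills functional is therefore at least $\alpha^{m-1}\mathcal W(K')$. Integrating on both sides of $\tau_0$ gives $\mathcal W(K)\ge(w/m)\mathcal W(K')$. ∎

*Proof of Lemma VI.1.* Take $A_\eta$ at the rate $r-2\epsilon$. Write its denominator as $\beta(z)=\prod_{i=1}^d(1-\mu_iz)$, with $|\mu_i|<1$. Put $t=e^{-\epsilon/(2d)}$. For $|w|\le1$,
$$|1-tw|^2-t|1-w|^2=(1-t)(1-t|w|^2)\ge0 .$$
Hence $|\beta(z)/\beta(tz)|\le t^{-d/2}=e^{\epsilon/4}$ on the unit disc.

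Let $g$ be the Taylor polynomial of degree $L-d$ of $1/\beta(tz)$. That function is bounded by $(1-\sqrt t)^{-d}$ for $|z|\le t^{-1/2}$. For $|z|\le1$, Cauchy's estimates give
$$|\beta(tz)g(z)-1|\le2^d\,t^{(L-d)/2}(1-\sqrt t)^{-d-1}.$$
This is at most $\epsilon/4$ when $L=\lceil C(d/\epsilon)^3\rceil$ with $C$ large. So $g$ has no zeros in the disc, and $\|\beta g\|\le e^{\epsilon/2}$.

Set
$$A(z)=\det(I-zF)\,g(z)=\beta(z)g(z)A_\eta(z).$$
This polynomial is monic, has no zeros in the open disc, and has norm at most $e^{r-3\epsilon/2}$. The absolute values of the coefficients of $\beta g$ sum to at most $\sqrt{L+1}\,e^{\epsilon/2}$. By (6) and Minkowski's inequality,
$$\limsup_n\mathbb E(Ay)_n^2\le e\,(L+1)\,\Sigma(r-2\epsilon)<\delta^2 .\qquad\blacksquare$$

*Proof of Corollary III.4.* The first $N$ predictions take at most $M^N$ joint values, which gives the lower bound.

For the upper bound, we estimate how fast $\eta$ varies with the rate $r$ when $|r-\log M|\le1/4$. Put $u=\frac12\log(1+S/\eta)$. By (3) and (4), $u=r-\log|A_\eta|$ and $\langle u\rangle=r$. Hölder's inequality gives
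$$\langle e^{u/(2d)}\rangle\le\sqrt2\,e^{r/2}\prod_{j=1}^d\big\langle|1-f_je^{i\omega}|^{-1/2}\big\rangle^{1/d}\le C,$$
because $|1-f_je^{i\omega}|\ge\frac12|1-e^{i(\omega+\arg f_j)}|$.

Since $(u-U)_+\le2d\,e^{(u-U)/(2d)}$, there is a level $U$ with $1\le U\le Cd\log2d$ and $\langle\min(u,U)\rangle\ge r/2$. Also $1-e^{-2u}\ge\min(u,U)/(2U)$. Differentiating (4) therefore gives
$$-\frac{\mathrm dr}{\mathrm d\log\eta}=\tfrac12\langle1-e^{-2u}\rangle\ge\frac{r}{8U}.$$
By (5), for $\epsilon\le1/4$,
$$\Sigma(\log M-\epsilon)\le\exp(C\epsilon d\log2d)\,\Sigma(\log M+\epsilon).$$
Take $\epsilon=d^{-1/3}/4$ and combine this with Theorems III.1 and III.3. ∎
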